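# The Exact Trade-off between False Positives, Delay and Localization in Online Heavy-tailed Change-point Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online detection of changes in the mean of a stream of random vectors when only a bound on the noise variance is known. We determine, to first order, which combinations of false-positive rate, detection delay, localization error and miss probability can be guaranteed. The boundary is given by an explicit formula that does not involve the dimension. It covers small and large jumps, short and long pre-change segments, and streams with many changes. A single algorithm, given only the noise bound and the false-positive level, attains the whole boundary. In particular, a jump of size $\Delta$ after a long run of $n$ samples has minimax delay $(1+o(1))\ln(n/\delta)/J(\Delta/\sigma)$, where $J(x)=2x\,\mathrm{arsinh}(x/2)/\sqrt{4+x^2}$.

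## 1 Introduction

In online change-point detection (OCPD), an algorithm watches a stream and must announce changes in its mean. It should rarely be wrong, it should react quickly, and it should say where the change happened. These goals compete, and the basic theoretical problem is to find the boundary of what is possible.

The classical theory treats known distributions [Page, 1954; Lorden, 1971]. Finite-sample results with unknown means and sub-Gaussian noise are given by Maillard [2019] and Yu et al. [2023]. Sharp first-order delays are known for bounded and Gaussian families [Ram and Ramdas, 2026; Saha and Ramdas, 2026]. Under heavy tails, detectors can be built from confidence sequences [Shekhar and Ramdas, 2023], and dimension-free confidence sequences are available [Chugg et al., 2023; Whitehouse et al., 2024]. The closest minimax theory is that of Tang et al. [2026], who also allow contamination. Their univariate upper and lower bounds differ by constants and by a logarithm of the change time, and their multivariate model has independent coordinates.

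Sankararaman and Narayanaswamy [2023] posed the problem studied here. The observations are vectors with bounded variance, their distribution may vary arbitrarily between changes of the mean, and the false-positive rate (FPR) must be controlled in finite samples. They asked how small the worst-case delay can be. They also asked whether jumps of order $\sqrt{\ln\ln n/n}$ are detectable in several dimensions, and how FPR, delay and localization trade off. We answer these three questions with matching upper and lower bounds.

### 1.1 Main Contributions

For $x\ge0$ and $\alpha\in[0,1]$, put $\tau=\mathrm{arsinh}(x/2)$ and
$$C_\alpha(x)=\ln\frac{\cosh\tau}{\cosh((1-2\alpha)\tau)},\qquad J(x)=2\tau\tanh\tau .$$
Suppose the mean jumps by $\Delta$ after time $n$. By time $n+d$ we want to have certified a change inside $(n-\ell,n+d]$, with false-positive level $\delta$ and miss probability $\delta'$. Put
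$$m=\min(\ell,d),\qquad L=\ln\frac{n\ln(em)}{m\delta},\qquad L'=\ln\frac1{\delta'},$$
and define the *index*
$$\varrho=\inf_{\substack{x,y\ge0\\x+y=\Delta/\sigma}}\ \sup_{0<\alpha<1}\ \frac{\ell\,C_\alpha(x)+d\,C_\alpha(y)}{\alpha L+(1-\alpha)L'}.\tag{1}$$

**Our main result is that the boundary is $\varrho=1$.** As $L+L'$ and $m$ grow, one algorithm succeeds whenever $\varrho\ge1+\varepsilon$ (Theorem 4.2), and no algorithm succeeds uniformly when $\varrho\le1-\varepsilon$ (Theorem 4.3). The algorithm is not told $n,\ell,d,\Delta$ or $\delta'$, and it needs no bound on the means.

The main tool is a family of quadratic scores. They obey a dimension-free exponential bound, and a deterministic inequality relates their values at any two candidate means. We do not use the clipped-SGD bounds of Sankararaman and Narayanaswamy, because a fixed clipping level leaves a bias under skewed noise (see also Suvorikova et al. [2026]).

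## 2 Problem Setup

Random vectors $X_1,X_2,\ldots\in\mathbb R^p$ arrive one at a time and are adapted to a filtration $(\mathcal F_t)$. All time intervals are sets of integers.

### 2.1 Assumptions

**Assumption 2.1.** The means $\theta_t=\mathbb E[X_t\mid\mathcal F_{t-1}]$ are deterministic. The conditional covariances satisfy $\|\Sigma_t\|_{\rm op}\le\sigma^2$ and $\operatorname{tr}\Sigma_t\le\kappa\sigma^2$, for known $\sigma>0$ and $\kappa\ge1$.

A *stream* is any process satisfying this assumption. The model of Sankararaman and Narayanaswamy has independent observations with $\mathbb E\|X_t-\theta_t\|^2\le\sigma^2$. It is covered by $\kappa=1$ in every dimension, and our lower bounds hold within it.

### 2.2 Performance Measures

Throughout, $\delta,\delta'\in(0,1/3]$. At time $t$ an algorithm may *report* subintervals of $[1,t]$. A report is *false* if the mean is constant on it.

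**Definition 2.2 (Validity).** An algorithm is *$\delta$-valid* if, on every stream, it makes a false report with probability at most $\delta$.

Reports give alarms: raise an alarm whenever a reported interval lies entirely after the previous alarm. The FPR of Sankararaman and Narayanaswamy is the expected fraction of alarms with no change since the previous alarm. A $\delta$-valid algorithm has FPR at most $\delta$. In the other direction, an algorithm with FPR at most $\delta$ raises an alarm on a change-free stream with probability at most $\delta$. Theorem 4.3 needs only this weaker property, and applies to alarms as well as reports.

**Definition 2.3 (Delay and localization).** A *configuration* is a tuple $(n,\ell,d,\Delta,\delta')$ with integers $1\le\ell\le n$ and $d\ge1$, and with $\Delta>0$. A stream *matches* it if the mean is some $\theta$ on $(n-\ell,n]$ and some $\theta'$ on $(n,n+d]$, with $\|\theta'-\theta\|\ge\Delta$. An algorithm *resolves* the configuration if, on every matching stream, with probability at least $1-\delta'$ it reports a subinterval of $(n-\ell,n+d]$ by the *deadline* $n+d$.

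Thus $d$ is the delay and $\ell+d$ bounds the width of the report. The means outside the window are unrestricted, so the definition makes sense when there are other changes, detected or missed. The choice $\ell=n$ asks only that the first alarm come by time $n+d$.

We want to know which configurations a $\delta$-valid algorithm can resolve. In the constructions and proofs we rescale so that $\sigma=1$.

## 3 Robust Scores for the Mean

Fix $\alpha\in(0,1)$ and $x>0$, and let $\tau=\mathrm{arsinh}(x/2)$. Put
$$U=\frac{z+e^{-\tau}}{2\cosh\tau},\qquad V=1-U,\qquad h=2(1-\alpha)\tau,\qquad\gamma=\frac{\sinh(2\alpha\tau)}{\alpha\sinh2\tau},$$
and define a quadratic in $z$ by
$$q_{\alpha,x}(z)=e^{C_\alpha(x)}\big(e^hU^2+e^{-h}V^2+2\gamma UV\big).$$
Set $q_{\alpha,0}\equiv1$.

**Lemma 3.1.** Let $x>0$.

1. The quadratic $q_{\alpha,x}$ is positive, and it has the form $1+\lambda z+b(z^2-1)$ with $0<b\le\frac32J(x)$.
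2. Whenever $z+z'\ge x$,
$$\alpha\ln q_{\alpha,x}(z)+(1-\alpha)\ln q_{1-\alpha,x}(z')\ge C_\alpha(x).$$

Part 1 says that $q_{\alpha,x}$ has expectation at most one under every centered law of variance at most one. Part 2 says that no observation, however extreme, fits two means at distance $x$ equally well without counting against them.

For an integer *resolution* $N\ge4$, let $\mathcal A_N=\{a/N^2:a=N,\ldots,N^2-N\}$. For a time interval $I$, let $x_0=0$ and $x_j=(1+1/N)^{j-1}/\sqrt{|I|}$ for $j\ge1$. For a unit vector $u$ and $\mu\in\mathbb R$, define the *score*
$$S_I(u,\mu)=\sup_{\alpha\in\mathcal A_N,\ j\ge0}\Big\{\sum_{t\in I}\ln q_{\alpha,x_j}(\langle u,X_t\rangle-\mu)-\sqrt{6\kappa|I|J(x_j)}-\ln\big(N^2(j+1)(j+2)\big)\Big\}.$$
Below, $c_N$ denotes a constant depending only on $N$.

**Theorem 3.2.**

1. Suppose the mean is $\theta$ on $I=(t_1,t_2]$, and let $Z_I=\sup_{\|u\|=1}S_I(u,\langle u,\theta\rangle)$. Then $\mathbb E[e^{Z_I}\mid\mathcal F_{t_1}]\le1$.
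2. For arbitrary data, every $\alpha\in\mathcal A_N$ and every unit $u$, if $\mu'-\mu\ge x>0$ or if $x=0$, then
$$\alpha S_I(u,\mu)+(1-\alpha)S_I(-u,-\mu')\ge(1-4/N)\,|I|\,C_\alpha(x)-c_N\kappa .$$

The proofs are in Appendix B.

**Remark 3.3.** It is known that two-point laws minimize divergences under mean and variance constraints; see Nishiyama and Sason [2020] for $J$ and Nishiyama [2021] for $C_\alpha$. Lemma 3.1 is an explicit dual form of this fact. For $\alpha=1/2$, pairs of quadratic envelopes appear in van Parys and Zwart [2026], following Catoni [2012]. Maximizing products of such factors is the dual empirical-likelihood method used by Agrawal et al. [2021].

**Remark 3.4.** Uniformity over $u$ comes from the Gaussian PAC-Bayes method of Catoni and Giulini [2017]. A heat-equation inequality shows that the smoothing costs only a lower-order term here.

## 4 Change-Point Detection Algorithm

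A *test* consists of integers $N\ge4$ and $r\ge1$, together with intervals $I=(t_1,t_2]$ and $I'=(t_3,t_4]$. We require that $0\le t_1<t_2\le t_3<t_4$ be multiples of $k=2^{r-1}$ and that $t_4-t_1\le4N^3k$. The threshold of the test is
$$H=\ln\frac1\delta+\Big(1+\frac1N\Big)\ln\frac{r\,t_2}{k}+17\ln N .$$

> **Algorithm 1.** Input: $\sigma,\kappa,\delta$.
>
> At each time $t$, for each test with $t_4=t$:
>
> 1. Using the scores at resolution $N$, compute
> $$T=\sup_{\|u\|=1}\ \inf_{\mu\in\mathbb R}\ \big\{S_I(-u,-\mu)+S_{I'}(u,\mu)\big\}.$$
> 2. If $T>H$, report $(t_1,t_4]$.

Every $q_{\alpha,x}(z)$ is at most $2+2z^2$, so only finitely many $N$ can produce a report at any time.

### 4.1 Connections to GLR

The Gaussian generalized likelihood ratio minimizes the sum of two windows' log-likelihood ratios over a common mean. Algorithm 1 does the same with scores. The rule of Sankararaman and Narayanaswamy instead checks whether two confidence balls, at one preset level, are disjoint. Minimizing over $\mu$ checks every division of the error budget between the two windows, which is needed for the sharp boundary.

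Scale-dependent thresholds go back to Dümbgen and Spokoiny [2001]; see Verzelen et al. [2023] for offline change-points. Intervals guaranteed to contain a change are studied offline by Fryzlewicz [2024].

### 4.2 False-positive Guarantee

**Theorem 4.1.** Algorithm 1 is $\delta$-valid. In particular, its FPR is at most $\delta$.

### 4.3 Worst-case Detection Delay Guarantee

**Theorem 4.2 (Achievability).** For every $\varepsilon\in(0,1)$ there is $M_0$, depending only on $\varepsilon$, such that Algorithm 1 resolves every configuration with $\varrho\ge1+\varepsilon$ and $L+L'\ge M_0\kappa$.

An algorithm can favor one particular time and scale. The terms $\ln(n/m)$ and $\ln\ln(em)$ in $L$ are the cost of not knowing them. We therefore state the converse for three families built from a configuration $(n,\ell,d,\Delta,\delta')$.

| Case | $L^\circ$ | Family |
|---|---|---|
| (i) | $\ln(1/\delta)$ | the configuration itself |
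| (ii) | $\ln(n/(m\delta))$ | $(n',\ell,d,\Delta,\delta')$ with $n\le n'\le2n$ |
| (iii) | $L$ | $(An',A\ell,Ad,\Delta/\sqrt A,\delta')$ with $n\le n'\le2n$ and $A\in\{1,\ldots,m\}$ |

Let $\varrho^\circ$ be the index (1) with $L^\circ$ in place of $L$.

**Theorem 4.3 (Converse).** For every $\varepsilon\in(0,1)$ there is $M_0$, depending only on $\varepsilon$, with the following property. In any of the three cases, suppose that $\varrho^\circ\le1-\varepsilon$, $L^\circ+L'\ge M_0$ and $m\ge M_0$. Consider any algorithm, possibly randomized, that makes a report with probability at most $\delta$ on each change-free stream.

Then some member of the family has a matching stream on which, with probability greater than $\delta'$, nothing is reported by the deadline. This stream has independent observations supported on a line. If $\ell=n$, it has only one change.

The members of these families are not appreciably harder than the original configuration. Shifts and dilations increase $L$ by at most $\ln4$, and by Lemma A.1 they do not decrease the numerator of (1). So the threshold $1$ in Theorem 4.2 cannot be lowered. The proofs are in Appendices C and D.

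The index simplifies in three limits.

**Proposition 4.4.** Uniformly in the other parameters:

1. If $L'/L\to0$, then $\varrho\sim L^{-1}\min_{x+y=\Delta/\sigma}\{\ell J(x)+dJ(y)\}$.
2. If $\Delta/\sigma\to0$, then $\varrho\sim\dfrac{\ell d}{\ell+d}\cdot\dfrac{\Delta^2}{2\sigma^2(\sqrt L+\sqrt{L'})^2}$.
3. If $\Delta/\sigma\to\infty$, then $\varrho\sim\dfrac{2m\ln(\Delta/\sigma)}{L+L'}$.

**Corollary 4.5 (Minimax delay).** Fix $\Delta,\sigma,\kappa,\delta'$, and let $n\to\infty$ with $\ln(1/\delta)=o(n)$. On a stream with a single jump $\Delta$ after time $n$, Algorithm 1 raises its first alarm by time
$$n+(1+o(1))\frac{\ln(n/\delta)}{J(\Delta/\sigma)}$$
with probability at least $1-\delta'$. No algorithm with FPR at most $\delta$ achieves a smaller leading constant for all change times in $[n,2n]$.

For scalar Gaussian noise the corresponding rate is $x^2/2$ in place of $J(x)$. Heavy tails therefore multiply the delay by $x^2/(2J(x))$ at $x=\Delta/\sigma$. This factor tends to $1$ as $x\to0$, and it is about $1.16$, $1.60$ and $3.10$ at $x=1,2,4$.

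**Corollary 4.6 (Undetectable changes).** Fix $\varepsilon,\kappa,\delta'$ and let $n$ be large.

- If $nJ(\Delta/\sigma)\ge(1+\varepsilon)\ln(\ln n/\delta)$, then Algorithm 1 resolves $(n,n,d,\Delta,\delta')$ for some $d=O_\varepsilon(n)$.
- If $nJ(\Delta/\sigma)\le(1-\varepsilon)\ln(\ln n/\delta)$, then the conclusion of Theorem 4.3(iii) holds with $\ell=n$ for every $d\ge n$.

When $\ln(1/\delta)=o(n)$, the boundary is thus $\Delta\sim\sigma\sqrt{2\ln(\ln n/\delta)/n}$ in every dimension.

### 4.4 Change-point Localization

Theorems 4.2 and 4.3 with $\ell<n$ give the three-way trade-off. Proposition 4.4 shows its two extreme shapes.

**Small jumps.** With $d_0=2\sigma^2(\sqrt L+\sqrt{L'})^2/\Delta^2$, the boundary is
$$\frac1\ell+\frac1d=\frac1{d_0}.$$
The earliest report has delay about $d_0$, and its width must be much larger than $d_0$. The narrowest report has width about $4d_0$ and delay about $2d_0$. The best localization therefore costs a doubling of the delay.

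**Large jumps.** The boundary is $\min(\ell,d)=(L+L')/(2\ln(\Delta/\sigma))$. Here the smallest delay and the smallest width can be attained together.

Algorithm 1 follows the whole boundary on a single run, first reporting a wide interval and later narrower ones. The trade-off is present even when the entire past is free of changes.

**Proposition 4.7.** Under the hypotheses of Theorem 4.3(i), every $\delta$-valid algorithm fails to resolve the configuration on some stream with a single change, whatever the value of $\ell$.

### 4.5 Choosing the Direction

Validity is preserved if $u$ is restricted to any data-dependent set. For each $k'$, cut $I$ and $I'$ into consecutive blocks of length $k'$, discarding remainders. A *block direction* is a normalized difference between a block mean in $I'$ and a block mean in $I$ of the same length. There are at most $2|I||I'|$ of them.

**Proposition 4.8.** Theorem 4.2 remains true when $u$ ranges only over block directions, provided that $L+L'\ge M_0\kappa L'$.

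In particular, for fixed $\delta'$ and $\kappa$, the dimension enters the computation only through averages and inner products.

## 5 Conclusions

Under a variance bound, false positives, delay, localization and miss probability are governed to first order by the single index (1). The result is statistical: the lower-order constants are not tuned, the algorithm stores the stream, and we report no experiments. It remains open to find the exact boundary when the variance is infinite or when $\kappa$ is comparable to $L+L'$. It is also open whether the search over directions can be avoided when $\delta'$ is as small as $e^{-L}$.

## A Properties of the Index

**Lemma A.1.** The function $C_\alpha(x)$ is concave in $\alpha$ and nondecreasing in $x$, and $C_\alpha(cx)\ge c^2C_\alpha(x)$ for $c\in[0,1]$. Moreover,
$$\alpha(1-\alpha)J(x)\le C_\alpha(x)\le\min(\alpha,1-\alpha)J(x),\qquad C_\alpha(x)\le\alpha(1-\alpha)\frac{x^2}2,$$
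$$\frac{2x^2}{4+x^2}\le J(x)\le\frac{x^2}2,\qquad\ln\Big(1+\frac{x^2}4\Big)\le J(x)\le2\ln\Big(1+\frac{x^2}4\Big).$$

*Proof.* Concavity follows from convexity of $\ln\cosh$. Write
$$C_\alpha(x)=\tau\int_{|1-2\alpha|}^1\tanh(\tau v)\,dv.$$
This increases with $\tau$, while $C_\alpha/\tau^2$ and $\tau/x$ decrease. That proves monotonicity and the scaling bound.

The first displayed line follows from $v\tanh\tau\le\tanh(\tau v)\le\min(\tanh\tau,\tau v)$ and $\tau\le x/2$. The next pair of bounds follows from $2\tanh^2\tau\le J\le2\tau^2$. The last pair is the first line at $\alpha=1/2$. ∎

A *split* is a pair $x,y\ge0$ with $x+y=\Delta$. For a given split write
$$\Gamma(\alpha)=\ell C_\alpha(x)+dC_\alpha(y),\qquad\mathcal J=\ell J(x)+dJ(y),\qquad\phi(\alpha)=\frac{\Gamma(\alpha)}{\alpha L+(1-\alpha)L'}.$$
Since $\min_\alpha\{L/(1-\alpha)+L'/\alpha\}=(\sqrt L+\sqrt{L'})^2$, Lemma A.1 gives
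$$\frac{\mathcal J}{(\sqrt L+\sqrt{L'})^2}\le\sup_\alpha\phi(\alpha)\le\frac{\mathcal J}{L+L'}.\tag{2}$$
The *extreme split* puts all of $\Delta$ on the shorter side, and has $\Gamma(\alpha)=mC_\alpha(\Delta)$. Applying (2) to it gives
$$\varrho\le\frac{mJ(\Delta)}{L+L'}.\tag{3}$$

**Lemma A.2.**

1. If $\max(\ell,d)\ge N^2m$ for a real $N\ge1$, then every split satisfies $\Gamma(\alpha)\ge(1-1/N)^2mC_\alpha(\Delta)$.
2. For every split and integer $N\ge4$, $\max_{\mathcal A_N}\phi\ge(1-1/N)^3\sup\phi$.

*Proof.* For part 1, assume by symmetry that $\ell\ge N^2d$. If $x\ge\Delta/N$, then $\ell C_\alpha(x)\ge dC_\alpha(\Delta)$. Otherwise $y\ge(1-1/N)\Delta$, and the scaling bound applies to $dC_\alpha(y)$.

For part 2, if $\alpha<1/N$ then
$$\phi(\alpha)\le\frac{\mathcal J}{L+(N-1)L'}\le\frac{\phi(1/N)}{1-1/N}.$$
The case $\alpha>1-1/N$ is symmetric. For $\alpha\in[1/N,1-1/N]$, rounding to $\mathcal A_N$ changes both $\alpha$ and $1-\alpha$ by factors in $[1-1/N,1+1/N]$. Since $\Gamma$ is concave and vanishes at $0$ and $1$, it is multiplied by at least $1-1/N$. The denominator is multiplied by at most $1+1/N\le(1-1/N)^{-1}$. ∎

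**Proof of Proposition 4.4.** Part 1 is (2). For part 2, Lemma A.1 gives $C_\alpha(x)\sim\alpha(1-\alpha)x^2/2$ uniformly in $\alpha$, and $\min_{x+y=\Delta}(\ell x^2+dy^2)=\ell d\Delta^2/(\ell+d)$.

For part 3, the upper bound is (3), since $J(\Delta)\sim2\ln\Delta$. For the lower bound, one of $x,y$ is at least $\Delta/2$, so $\phi(1/2)\ge m\ln(1+\Delta^2/16)/(L+L')$. ∎

**Proof of Corollaries 4.5 and 4.6.** For the first, take $\ell=n$ and $d\sim c\ln(n/\delta)/J(\Delta)$ with fixed $c\ne1$. Then $m=d\to\infty$ and $n/d\to\infty$. Both $L$ and $\ln(n/(m\delta))$ are asymptotic to $\ln(n/\delta)$. By (2), (3) and Lemma A.2(1), both indices tend to $c$. Apply Theorem 4.2 if $c>1$ and Theorem 4.3(ii) if $c<1$.

For the second, take $\ell=n\le d$, so that $L\sim\ln(\ln n/\delta)$. The converse follows from (3). If $d=N^2n$, then (2) and Lemma A.2(1) give $\varrho\ge(1-1/N)^2nJ(\Delta)/(\sqrt L+\sqrt{L'})^2$. Choose $N$ large and apply Theorem 4.2. ∎

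## B Proofs from Section 3

### B.1 Proof of Lemma 3.1

Let $\nu_x$ be the law on $\{e^\tau,-e^{-\tau}\}$ with respective weights $e^{-\tau}/(2\cosh\tau)$ and $e^\tau/(2\cosh\tau)$. It has mean $0$ and variance $1$. Its atoms correspond to $U=1$ and $U=0$.

**Part 1.** Convexity of $\sinh$ gives $0<\gamma<1$, so $q=q_{\alpha,x}$ is positive. Its mean under $\nu_x$ is $e^{C_\alpha(x)}\cosh(h-\tau)/\cosh\tau=1$. Hence $q=1+\lambda z+b(z^2-1)$, with leading coefficient
$$b=\frac{e^{C_\alpha(x)}(\cosh h-\gamma)}{2\cosh^2\tau}>0.$$
We have $e^{C_\alpha(x)}\le\cosh\tau$, $h\le2\tau$, and
$$\gamma\ge\frac{2\tau}{\sinh2\tau}\ge\frac1{\cosh2\tau}\ge2-\cosh2\tau.$$
So $b\le\cosh2\tau-1=x^2/2$. Also $b<1$, because $q(0)>0$. Therefore
$$b\le\min(x^2/2,1)\le\frac{3x^2}{4+x^2}\le\tfrac32J(x).$$

**Part 2.** Put $f(z)=q_{\alpha,x}(z)$ and $\tilde f(z)=q_{1-\alpha,x}(x-z)$. The reflection $z\mapsto x-z$ exchanges $U$ and $V$. With $g=2\alpha\tau$ and $\gamma'=\sinh h/((1-\alpha)\sinh2\tau)$, the function $\Phi=\alpha\ln f+(1-\alpha)\ln\tilde f-C_\alpha(x)$ equals
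$$\alpha\ln\big(e^hU^2+e^{-h}V^2+2\gamma UV\big)+(1-\alpha)\ln\big(e^{-g}U^2+e^gV^2+2\gamma'UV\big).$$
Regard $\Phi$ as a function of $U$. It vanishes at $0$ and $1$, because $\alpha h=(1-\alpha)g$. Since $g+h=2\tau$,
$$\tfrac12\Phi'(0)=\frac{e^h\sinh g+e^{-g}\sinh h}{\sinh(g+h)}-1=0,\qquad\tfrac12\Phi'(1)=1-\frac{e^{-h}\sinh g+e^g\sinh h}{\sinh(g+h)}=0.$$
By Rolle's theorem, $\Phi'$ has a third zero in $(0,1)$. Now $\Phi'$ is a cubic with positive leading coefficient divided by a positive function. Its successive signs are therefore $-,+,-,+$, and so $\Phi\ge0$. This proves the case $z+z'=x$.

For the general case put $w=x-z'\le z$. The intervals $\{f\le1\}$ and $\{\tilde f\le1\}$ are disjoint, because $\Phi\ge0$ and $C_\alpha(x)>0$. They contain $0$ and $x$ respectively. So the minimizers $v$ of $f$ and $\tilde v$ of $\tilde f$ satisfy $v<\tilde v$.

Choose $s=v$ if $z\le v$, and $s=\tilde v$ if $w\ge\tilde v$. Otherwise choose any $s\in[w,z]\cap[v,\tilde v]$. In each case $f(z)\ge f(s)$ and $\tilde f(w)\ge\tilde f(s)$. The inequality at $s$ gives the claim. ∎

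### B.2 Proof of Theorem 3.2

**Part 1.** Fix $q=q_{\alpha,x}$ with $x>0$, and write $q(z)=b((z-z_0)^2+c^2)$ with $c>0$. For a standard normal $G$ and $s\ge0$, we claim that
$$\mathbb E\ln\big(q(z+\sqrt s\,G)+bs\big)\ge\ln q(z).\tag{4}$$
Indeed, $\psi(s,z)=\ln((z-z_0)^2+c^2+s)$ has bounded derivatives and satisfies
$$\partial_s\psi+\tfrac12\partial_z^2\psi=\frac{2(c^2+s)}{((z-z_0)^2+c^2+s)^2}\ge0.$$
By the heat equation, $\mathbb E\psi(s,z+\sqrt sG)$ is nondecreasing in $s$. This proves (4).

Let $\xi_t=X_t-\theta$ and $\beta>0$. For $v\in\mathbb R^p$ put
$$g_t(v)=v^\top\Sigma_tv-1+\beta\operatorname{tr}\Sigma_t,\qquad W(v)=\prod_{t\in I}\big(q(\langle v,\xi_t\rangle)+b\beta\|\xi_t\|^2\big)e^{-bg_t(v)}.$$
Each factor has conditional mean $(1+bg_t(v))e^{-bg_t(v)}\le1$. Hence the average $\overline W$ of $W(v)$ over $v\sim\mathcal N(0,\beta\,\mathrm{Id})$ has conditional mean at most one.

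For a unit vector $u$, the relative entropy of $\mathcal N(u,\beta\,\mathrm{Id})$ with respect to $\mathcal N(0,\beta\,\mathrm{Id})$ is $1/(2\beta)$. Under $v\sim\mathcal N(u,\beta\,\mathrm{Id})$, the mean of $g_t(v)$ is at most $2\beta\kappa$. Jensen's inequality and (4) with $s=\beta\|\xi_t\|^2$ give, for all $u$ at once,
$$\ln\overline W\ge\mathbb E_{v\sim\mathcal N(u,\beta\,\mathrm{Id})}\ln W(v)-\frac1{2\beta}\ge\sum_{t\in I}\ln q(\langle u,\xi_t\rangle)-2b\beta\kappa|I|-\frac1{2\beta}.$$
Choose $\beta=1/(2\sqrt{b\kappa|I|})$. The subtracted terms then total $2\sqrt{b\kappa|I|}\le\sqrt{6\kappa|I|J(x)}$. Thus
$$\mathbb E\Big[\exp\Big(\sup_u\sum_{t\in I}\ln q(\langle u,\xi_t\rangle)-\sqrt{6\kappa|I|J(x)}\Big)\Bigm|\mathcal F_{t_1}\Big]\le1.$$
This is trivial for $x=0$. Sum over $(\alpha,j)$ with weights $1/(N^2(j+1)(j+2))$, whose total is at most one.

**Part 2.** The term $j=0$ shows that every score is at least $-\ln(2N^2)$. This settles the case $x<|I|^{-1/2}$, in which $|I|C_\alpha(x)\le1/8$.

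Otherwise choose $j\ge1$ with $x_j\le x<x_{j+1}$, and put $D=|I|C_\alpha(x_j)$. Lemma A.1 gives
$$D\ge(1-2/N)|I|C_\alpha(x),\qquad|I|J(x_j)\le2ND.$$
Use $(\alpha,j)$ in the first score and $(1-\alpha,j)$ in the second. At each time the two arguments sum to $\mu'-\mu\ge x_j$. By Lemma 3.1(2), the weighted sum of logarithms is at least $D$.

The first penalty is at most $\sqrt{12N\kappa D}\le D/N+3N^2\kappa$. For the second,
$$j-1\le N\ln(|I|x_j^2)\le4N|I|\ln(1+x_j^2/4)\le8N^2D,$$
so $\ln(N^2(j+1)(j+2))\le D/N+c_N$. The weighted sum of scores is therefore at least $(1-2/N)D-c_N\kappa$, after enlarging $c_N$. ∎

## C Proofs of the Guarantees

### C.1 Proof of Theorem 4.1

Suppose the mean is $\theta$ on $(t_1,t_4]$. Taking $\mu=\langle u,\theta\rangle$ shows that $T\le Z_I+Z_{I'}$. Successive conditioning in Theorem 3.2(1) gives $\mathbb Ee^{Z_I+Z_{I'}}\le1$. So this test reports with probability at most $e^{-H}$.

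Given $N$, $r$ and $i=t_2/k$, there are at most $(4N^3)^3$ tests. Also $\sum_{i\ge1}i^{-1-1/N}\le N+1$. The probability of any false report is therefore at most
$$\delta\sum_{N\ge4}64N^9(N+1)^2N^{-17}\le\delta\sum_{N\ge4}N^{-2}\le\delta.\qquad∎$$

### C.2 Proof of Theorem 4.2

Write $M=L+L'$, and fix $N$ with $(1-13/N)(1+\varepsilon)\ge1+2/N$.

**The test.** Put $\ell_1=\min(\ell,N^2m)$ and $d_1=\min(d,N^2m)$. Let $k=2^{r-1}$ be the largest power of two not exceeding $\max(1,m/N)$, so that $m<2Nk$. Let $I$ and $I'$ be the largest subintervals of $(n-\ell_1,n]$ and $(n,n+d_1]$ with endpoints in $k\mathbb Z$.

These intervals form a test, and $|I|\ge(1-2/N)\ell_1$ and $|I'|\ge(1-2/N)d_1$. Since $t_2/k\le2Nn/m$ and $r\le2\ln(em)$,
$$H\le(1+1/N)L+c_N.$$

**The good event.** Define $Z_I$ using $\theta$ and $Z_{I'}$ using $\theta'$. By Theorem 3.2(1), with probability at least $1-\delta'$,
$$Z_I+Z_{I'}\le L'.\tag{5}$$
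Assume (5), and let $u$ be any unit vector with
$$\langle u,\theta'-\theta\rangle\ge(1-1/N)\Delta.\tag{6}$$
Put $\mu_1=\langle u,\theta\rangle$ and $\mu_2=\langle u,\theta'\rangle$. Fix $\mu\in\mathbb R$ and write $F=S_I(-u,-\mu)+S_{I'}(u,\mu)$. We show that $F\ge H+1$.

By (6), there are $x,y\ge0$ with $x+y=(1-1/N)\Delta$, $x\le(\mu-\mu_1)_+$ and $y\le(\mu_2-\mu)_+$. Apply Theorem 3.2(2) on $I$ with direction $-u$ and centers $-\mu,-\mu_1$. Apply it on $I'$ with direction $u$ and centers $\mu,\mu_2$. The scores at the true means are at most $Z_I$ and $Z_{I'}$. Adding the two inequalities and using (5), we obtain for every $\alpha\in\mathcal A_N$
$$\alpha F+(1-\alpha)L'\ge(1-6/N)\big(\ell_1C_\alpha(x)+d_1C_\alpha(y)\big)-2c_N\kappa.$$

We compare the right side with $\varrho$. Shrinking $\Delta$ costs a factor $(1-1/N)^2$, by Lemma A.1. Truncating the longer window costs $(1-1/N)^2$, by Lemma A.2(1) and comparison with the extreme split. Restricting $\alpha$ costs $(1-1/N)^3$, by Lemma A.2(2). Hence some $\alpha\in\mathcal A_N$ satisfies
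$$\alpha F+(1-\alpha)L'\ge(1-13/N)\,\varrho\,\big(\alpha L+(1-\alpha)L'\big)-2c_N\kappa.$$
Here $(1-13/N)\varrho\ge1+2/N$ and $\alpha L+(1-\alpha)L'\ge M/N$. It follows that
$$\alpha(F-H)\ge M/N^2-3c_N\kappa\ge1$$
once $M\ge M_0\kappa$. Since $\mu$ was arbitrary, $T\ge H+1$. The test therefore reports a subinterval of $(n-\ell,n+d]$ by the deadline. ∎

### C.3 Proof of Proposition 4.8

Use the same test, and replace $L'$ in (5) by $L'+\ln2$. This changes only $c_N$. The argument above applies to all $u$ satisfying (6) simultaneously. So it suffices to find such a block direction with probability at least $1-\delta'/2$.

Call a block *good* if its average is within $\Delta/(2N)$ of its mean. One good block in each window gives a direction whose angle with $\theta'-\theta$ is acute and has sine at most $1/N$. This implies (6).

Put $a=\Delta^2/(4N^2\kappa)$ and $k'=\lceil e/a\rceil$. Given the past, a block is bad with probability at most $1/(k'a)$. Hence all blocks of $I$ are bad with probability at most $(k'a)^{-\lfloor|I|/k'\rfloor}$. Recall that $|I|\ge m/2$, and that $mJ(\Delta)\ge M$ by (3).

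- If $a<e$, then $k'\le2e/a$ and $J(\Delta)\le\Delta^2/2$ give $|I|/k'\ge M/(8eN^2\kappa)$.
- If $a\ge e$, then $k'=1$ and $J(\Delta)\le2\ln(1+N^2\kappa a)\le4N^2\kappa\ln a$. So $|I|\ln a\ge M/(8N^2\kappa)$.

In both cases the probability is at most $\exp(1-M/(22N^2\kappa))$. This is at most $\delta'/4$ when $M\ge M_0\kappa L'$. The same bound holds for $I'$. ∎

## D Proof of the Converse

We combine the tilting argument of Hoeffding [1965] with a second-moment bound over positions and scales. For known distributions, a $\ln n$ cost over change times in $[n,2n]$ also appears in Liu et al. [2026].

Suppose Theorem 4.3 fails for some $\varepsilon$. Then there is a sequence of counterexamples, all in the same case, with $m\to\infty$ and $M:=L^\circ+L'\to\infty$. In this appendix we write $L$ for $L^\circ$. Pass to a subsequence along which $L/M$ and $\ln\ln(em)/M$ converge in $[0,\infty]$.

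**Step 1: a split and a set of positions.** If $\max(\ell,d)\le Mm$, take a split within $o(1)$ of the infimum in (1). Otherwise take the extreme split, and apply Lemma A.2(1) with $N=\sqrt M$. In both cases
$$\Gamma(\alpha)\le(1-\varepsilon+o(1))\big(\alpha L+(1-\alpha)L'\big)\quad\text{for all }\alpha.\tag{7}$$
In particular, $\mathcal J\le4\Gamma(1/2)\le2M$ eventually.

The *active block* of a position $n'$ consists of $(n'-\ell,n']$ if $x>0$, together with $(n',n'+d]$ if $y>0$. Its length $w$ is at most $(M+1)m$.

In case (i), or if $n\le Mm$, use only the position $n$. Otherwise use the positions $n+iw$ with $0\le i\le n/w$. The active blocks are disjoint. In cases (ii) and (iii) there are at least $n/((M+1)m)$ of them.

**Step 2: the streams.** We construct a change-free law $P$ and laws $Q_1,\ldots,Q_K$ matching members of the family, all restricted to the largest deadline. For $\alpha\in[0,1]$, let $dR_i\propto dP^\alpha dQ_i^{1-\alpha}$ and $\Lambda_i=dR_i/dP$. The following will hold uniformly in $i$ and $\alpha$.

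- (a) $K\ge\delta e^{L-o(M)}$.
- (b) The function $\Gamma(\alpha)=-\ln\int dP^\alpha dQ_i^{1-\alpha}$ satisfies (7). Both relative entropies between $P$ and $Q_i$ equal a number $\mathcal J$ with $\alpha(1-\alpha)\mathcal J\le\Gamma(\alpha)$.
- (c) The variance of $\ln(dQ_i/dP)$ under $R_i$ is $o(M^2)$.
- (d) $\mathbb E_P[\Lambda_i\Lambda_j]\le1+o(1)$ for $i\ne j$.

*Two-point construction.* Use this in cases (i) and (ii), and in case (iii) when $\ln\ln(em)=o(M)$.

Let $\nu_x'$ be $\nu_x$ with its two weights exchanged. It has mean $x$ and variance $1$. The log-likelihood ratio between $\nu_x'$ and $\nu_x$ is $\pm2\tau$, both relative entropies equal $J(x)$, and $\sum\nu_x^\alpha(\nu_x')^{1-\alpha}=e^{-C_\alpha(x)}$.

Under $P$ the observations are independent. They have the reflected law $-\nu_x$ on the left part of each active block and the law $\nu_y$ on its right part. They equal zero elsewhere. Obtain $Q_i$ by using $-\nu_x'$ and $\nu_y'$ on the $i$-th block. At the $i$-th position the mean then jumps from $-x$ to $y$.

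Properties (a) and (b) are immediate, and (d) holds by independence. For (c), we have $2\tau\le J+2\tanh\tau$ and $2\tanh^2\tau\le J$, so $4\tau^2\le2J^2+4J$. Since $R_i$ is a product law, the variance is at most $2\mathcal J^2/m+4\mathcal J=o(M^2)$.

*Gaussian construction.* In the remaining part of case (iii), $\ln\ln(em)\ge cM$ for some $c>0$. Since $mJ(\Delta/2)\le\mathcal J\le2M$, we have $\Delta\to0$.

Let $P$ be i.i.d. standard normal, and put $B=\lceil M^5\rceil$. For each position $n'$ and each $A\in\{1,B,B^2,\ldots\}$ with $A\le m$, define an alternative by adding a mean sequence $f$. This sequence equals $-x/\sqrt A$ on $(An'-A\ell,An']$, equals $y/\sqrt A$ on $(An',An'+Ad]$, and vanishes elsewhere. There are at least $\ln m/\ln B$ values of $A$, so (a) holds.

Now $\mathcal J=(\ell x^2+dy^2)/2$ and $\Gamma(\alpha)=\alpha(1-\alpha)\mathcal J$. By Lemma A.1, this $\Gamma$ is at most $1+o(1)$ times the previous one, which gives (b). The variance in (c) is $2\mathcal J=O(M)$.

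Finally, $\mathbb E_P[\Lambda_i\Lambda_j]=\exp((1-\alpha)^2\langle f_i,f_j\rangle)$. Sequences with the same $A$ have disjoint supports. For dilations $A<A'$,
$$|\langle f_i,f_j\rangle|\le Aw\cdot\frac\Delta{\sqrt A}\cdot\frac\Delta{\sqrt{A'}}\le\frac{w\Delta^2}{\sqrt B}=O(M^{-1/2}),$$
because $m\Delta^2\le8\mathcal J$. This proves (d).

**Step 3: the tilt.** Let $K_0=\mathrm{KL}(R_i\|P)$ and $K_1=\mathrm{KL}(R_i\|Q_i)$. They are continuous in $\alpha$ and satisfy $\alpha K_0+(1-\alpha)K_1=\Gamma(\alpha)$. The pair $(K_0,K_1)$ equals $(\mathcal J,0)$ at $\alpha=0$ and $(0,\mathcal J)$ at $\alpha=1$. Property (b) also gives
$$\mathcal J\le(1-\varepsilon+o(1))(\sqrt L+\sqrt{L'})^2.$$

If $L'/M\to0$, take $\alpha=0$. If $L/M\to0$, take $\alpha=1$. Otherwise choose $\alpha\in(0,1)$ with $K_0/L=K_1/L'$, and use (7). In every case
$$K_0\le(1-\varepsilon+o(1))L,\qquad K_1\le(1-\varepsilon+o(1))L'.$$
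Moreover, $L$ is of order $M$ unless $\alpha=1$, and $L'$ is of order $M$ unless $\alpha=0$. Both $\ln\Lambda_i$ and $\ln(dR_i/dQ_i)$ are affine in $\ln(dQ_i/dP)$ with slope at most one in absolute value. By (c), they have variance $o(M^2)$ under $R_i$.

**Step 4: the contradiction.** Let $E$ be the event that something is reported by the largest deadline. Any random seed is included in the sample space. In a counterexample, $P(E)\le\delta$ and $Q_i(E^c)\le\delta'$ for all $i$.

If $\alpha=0$, then $R_i(E^c)\le\delta'\le1/3$. If $\alpha>0$, Chebyshev's inequality gives
$$R_i(E^c)\le R_i\Big(\ln\frac{dR_i}{dQ_i}>(1-\varepsilon/2)L'\Big)+e^{(1-\varepsilon/2)L'}\delta'=o(1).$$
Thus $R_i(E)\ge2/3-o(1)$ in all cases. If $\alpha=1$, then $R_i=P$, which already contradicts $P(E)\le1/3$.

Otherwise let $G_i=\{\Lambda_i\le e^{(1-\varepsilon/2)L}\}$ and $Y=K^{-1}\sum_i\Lambda_i\mathbf 1_{G_i}$. Chebyshev's inequality gives $R_i(G_i)=1-o(1)$, so $\mathbb E_P[Y\mathbf 1_E]\ge2/3-o(1)$. By (a) and (d),
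$$\mathbb E_PY^2\le1+o(1)+\frac{e^{(1-\varepsilon/2)L}}K\le1+\frac{o(1)}\delta.$$
The Cauchy–Schwarz inequality now yields
$$\tfrac49-o(1)\le P(E)\,\mathbb E_PY^2\le\delta+o(1)\le\tfrac13+o(1),$$
a contradiction.

It remains to check the claim about a single change when $\ell=n$. If the only position is $n$, the left window covers the whole past, also after dilation. Otherwise $n>Mm$, so the split is extreme with $x=0$. Either way the mean is constant before the change. Observations after a stream's own deadline do not affect reports made by that deadline, so they may be given the post-change mean. ∎

**Proof of Proposition 4.7.** Use the construction for case (i), where $K=1$. Under both $P$ and $Q_1$, set $X_t=-x$ for $t\le n-\ell$. Then $Q_1$ has a single change, while $P$ has constant mean on $(n-\ell,n+d]$.

Let $E$ be the event that a subinterval of this window is reported by the deadline. Validity gives $P(E)\le\delta$, and success on $Q_1$ would give $Q_1(E^c)\le\delta'$. The likelihood ratios are unchanged, so Steps 3 and 4 give the same contradiction. ∎
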